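\documentclass{article}
\usepackage[left=2cm, right=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage[square,comma,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{collection}{Assumption Collection}
\newcommand{\Ent}{\mathscr{H}}
\newcommand{\Ora}{\widehat{\mathscr{H}}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{Causal Layering with a Near-Linear Number of Entropy Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A layering of a causal graph sorts its $n$ variables so that every cause precedes its effects. Feigenbaum et al.\ recover a layering with $O(n^2)$ calls to a conditional entropy oracle when the noise entropies are known or weakly increase along directed paths. In both cases we give a deterministic algorithm that makes $O(\min\{n^2,\ n\log^2 n\,\log(2+W/\gamma)\})$ calls. Here $W$ is at most the largest entropy of a single variable, and $\gamma$ is the least information carried by an edge that is not implied by a longer path. Neither number has to be known, and the graph may be arbitrarily dense and deep. When $W/\gamma$ is polynomial in $n$ the bound is $O(n\log^3 n)$, and we prove that $n/4$ calls are necessary. The algorithm returns a layering of minimum depth, and a version of it tolerates an inexact oracle. Faithfulness and the auxiliary assumptions of the earlier result are replaced by the weaker condition $\gamma>0$.
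\end{abstract}

\section{Introduction}

A basic goal of causal discovery is to sort the observed variables so that causes come before effects. Such an ordering, with ties allowed, is called a \emph{layering}. \citet{feigenbaum} showed that a layering of $n$ discrete variables can be computed from a conditional entropy oracle, provided that the noise entropies are known or weakly increase along directed paths. Their algorithms, SOUR and SIR, peel off sources or sinks as in the algorithm of \citet{kahn}. After each removal they compute a new conditional entropy for every remaining node. This takes $O(n^2)$ calls, and it takes that many on every graph with a directed path through all the nodes.

We show that most of this recomputation can be avoided. Our bounds involve two numbers, defined in Section~\ref{sec:assumptions}. The \emph{spread} $W$ is, in both cases above, at most the largest entropy of a single variable. The \emph{margin} $\gamma$ is the least conditional mutual information across an edge that is not implied by a longer path. Our main result, Theorem~\ref{thm:main}, is a deterministic algorithm that uses the same oracle, knows neither number, and finds a layering of minimum depth with
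\[
O\bigl(\min\{\,n^2,\ \ n\log^2 n\,\log(2+W/\gamma)\,\}\bigr)
\]
calls. For example, if the alphabets have polynomial size and $\gamma\ge n^{-O(1)}$, then $O(n\log^3n)$ calls suffice on every graph. A lower bound of $n/4$ calls shows that, for polynomial $W/\gamma$, this is optimal up to logarithmic factors. For bounded $W$ and a known constant margin, a second algorithm makes $O(n\log n)$ calls, each about a single variable. That is optimal for calls of this form.

The idea is to watch groups of nodes. If the conditional entropy of a group has hardly fallen, then neither has that of any member. A group whose members are all close to being sources has little entropy left to lose, so it seldom needs inspection. We apply these two facts at geometrically decreasing scales.

We also assume less. \citet{feigenbaum} need faithfulness and, in addition, one of three auxiliary assumptions. We need only $\gamma>0$, which follows from faithfulness alone, so our theorem covers every model that theirs covers. The saving in calls does depend on the margin. The bound is $o(n^2)$ whenever $\log(2+W/\gamma)=o(n/\log^2n)$, and it remains so if $o(n/\log n)$ exceptional nodes have arbitrarily weak incoming edges. We do not prove a subquadratic bound that is free of numerical parameters.

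Section~\ref{sec:literature} discusses earlier work. Sections~\ref{sec:prelims} and~\ref{sec:assumptions} give the notation and assumptions. Section~\ref{sec:bounds} proves the entropy inequalities, and Section~\ref{sec:algorithms} turns them into algorithms. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} lists what remains open.

\subsection{Related Literature}\label{sec:literature}

The result we improve is that of \citet[Theorems 4 and 5 of the arXiv version]{feigenbaum}. The comparison of conditional entropy with noise entropy is theirs, as is the use of unmediated parents. Our Theorem~\ref{bound:separation} is a quantitative form of their separation of sources from non-sources. \citet{gao} had already learned layers from entropies without faithfulness, under a different nondegeneracy condition. Related peeling methods use conditional variances \citep{ghoshal,chen}, Bregman information \citep{rajendran} or conditional risks \citep{shah}. For unrestricted graphs these methods also use quadratically many evaluations in the worst case. We know of no earlier subquadratic bound for the entropy oracle. Entropy is submodular \citep{fujishige}, but the bound of $\widetilde O(n^2)$ evaluations for general submodular minimization \citep{jiang,ene} gives no saving here.

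The closest algorithmic work concerns cut queries in a directed acyclic graph (DAG). \citet{bals} sort a DAG with $O(n\sqrt{n\log n})$ cut queries, by postponing nodes of large remaining in-degree, and use this to decide reachability. They report that Chakrabarty and Zhao independently obtained the same bounds, and that Khanna, Putterman and Song obtained a near-linear bound for DAG reachability. We know the last two works from that account and have not compared proofs with them. Cut queries are a special case of our problem with known noise entropies: let every edge carry its own random bit, generated at the tail and copied to the head. We claim nothing new for that case. A cut function is a sum over pairs of nodes, whereas a general entropy function is not. Removing a node can change the conditional entropy of all its descendants, and it can reveal information about a group while revealing none about any member. Moreover, when the noise entropies are unknown, so is the value at which a node becomes a source.

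We borrow several standard devices. Keeping stale values until they matter is the idea of lazy greedy algorithms \citep{minoux}. Geometric scales above the current minimum appear in radix heaps \citep{ahuja}. Searching by halving groups is common in group testing and in cut-query algorithms \citep{rubinstein}. Our linear lower bound hides one dependent set in a uniform matroid, as is usual in matroid oracle lower bounds \citep{jensen}.

\section{Preliminaries}\label{sec:prelims}

\subsection{Graph Theory}

Let $G=(V,E)$ be a DAG with $n\ge2$ nodes. We write $Par(v)$, $Anc(v)$ and $Des(v)$ for the parents, ancestors and descendants of $v$. None of these sets contains $v$. A set $A\subseteq V$ is \emph{ancestral} if it contains the parents of each of its members. A node $v\notin A$ is a \emph{source after $A$} if $Par(v)\subseteq A$. A listing of $V$ is a topological order exactly when each node is a source after the set of its predecessors.

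\begin{definition}[layerings]
A layering is an ordered partition $(L_1,\dots,L_m)$ of $V$ in which every edge goes from an earlier part to a strictly later one. The depth of $v$ is the largest number of nodes on a directed path ending at $v$. The minimum-depth layering puts the nodes of depth $i$ in $L_i$.
\end{definition}

A parent $u$ of $v$ is \emph{unmediated} if $Des(u)\cap Par(v)=\emptyset$. For such a parent put $Z_{uv}=Anc(v)\setminus\{u\}$. If $u$ had a descendant in $Anc(v)$, it would have one in $Par(v)$. Hence $Z_{uv}$ contains no descendant of $u$ and is ancestral. It contains $Par(u)$ and $Par(v)\setminus\{u\}$.

We fix a balanced binary tree with leaf set $V$, unrelated to $G$. The set of leaves below a vertex of this tree is called a \emph{block}. Thus $V$ is a block, and every block with more than one element splits into two child blocks. Each node lies in at most $d=\lceil\log n\rceil+1$ blocks, so
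\begin{equation}\label{eq:blocks}
\sum_{\text{blocks }B}|B|\le nd .
\end{equation}
Logarithms are to base $2$.

\subsection{Causality}

The nodes of the unknown graph $G$ are random variables generated by a structural causal model $v=f_v(Par(v),N_v)$. The noises $N_v$ are discrete, mutually independent and of finite entropy. We write $\Ent$ for entropy and $I$ for mutual information, and put
\[
h_v=\Ent(v|Par(v)),\qquad h(S)=\sum_{v\in S}h_v .
\]
The noise is \emph{injective} if each $f_v$ is one-to-one in $N_v$ for every value of the parents. In that case $h_v=\Ent(N_v)$. An ancestral set is a function of the noises of its own members, and is therefore independent of the other noises. The Markov property gives
\begin{equation}\label{eq:markov}
\Ent(v|S)=h_v\qquad\text{whenever }Par(v)\subseteq S\subseteq V\setminus(Des(v)\cup\{v\}).
\end{equation}

As in \citet{feigenbaum}, an oracle call names two sets $X,S\subseteq V$ and returns $\Ent(X|S)$, and the cost of an algorithm is its number of calls. A call is \emph{single-node} if $|X|=1$. We also consider \emph{$\varepsilon$-oracles}, whose answer $\Ora(X|S)$ may be any number within $\varepsilon$ of $\Ent(X|S)$. The exact oracle has $\varepsilon=0$.

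\section{Assumptions}\label{sec:assumptions}

\begin{definition}[margin]
If $u$ is an unmediated parent of $v$, the strength of the edge $u\to v$ is $\gamma_{uv}=I(u;v|Z_{uv})$. The margin $\gamma$ is the least of these strengths, with $\gamma=\infty$ if $G$ has no edges. For $\delta>0$, let $b(\delta)$ be the number of nodes $v$ that have an unmediated parent $u$ with $\gamma_{uv}<\delta$. In particular $b(\gamma)=0$.
\end{definition}

\begin{collection}[global assumptions]\label{as:all}
Sections~\ref{sec:bounds} and~\ref{sec:algorithms} assume the following.
\begin{enumerate}[label={\thecollection.\arabic*}]
\item \underline{Monotonicity up to known offsets:} We are given numbers $c_v$ such that $r_v=h_v-c_v$ satisfies $r_u\le r_v$ for every edge $u\to v$.\label{as:offsets}
\item \underline{Positive margin:} $\gamma>0$.\label{as:margin}
\end{enumerate}
\end{collection}

The \emph{spread} is
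\[
W=\max_{v}\,(\Ent(v)-c_v)-\min_{v}\,(\Ent(v)-c_v).
\]
With injective noise, Assumption~\ref{as:offsets} contains both cases of \citet{feigenbaum}. Take $c_v=\Ent(N_v)$ if the noise entropies are known, and $c_v=0$ if they weakly increase. In both cases $0\le\Ent(v)-c_v\le\Ent(v)$, so $W\le\max_v\Ent(v)$.

Besides injective non-constant noise, they assume condition (a) below together with (b), (c), or strictly increasing noise entropies. Any one of (a), (b) and (c) is enough for us.

\begin{lemma}\label{lem:compare}
Each of the following implies Assumption~\ref{as:margin}.
\begin{enumerate}[label=(\alph*)]
\item Faithfulness: every conditional independence among the nodes comes from a d-separation.
\item Injective noise and directed-faithfulness: $N_u$ is dependent on each descendant of $u$.
\item Injective non-constant noise, with each $f_v$ one-to-one in the pair $(u,N_v)$ for every $u\in Par(v)$ when the other parents are fixed.
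\end{enumerate}
\end{lemma}
\begin{proof}
Let $u$ be an unmediated parent of $v$, and let $Z=Z_{uv}$.

(a) Adjacent nodes are never d-separated, so $\gamma_{uv}>0$.

(b) Suppose $u\indep v\,|Z$. By injectivity $N_u$ is a function of $(u,Z)$, so $N_u\indep v\,|Z$. Since also $N_u\indep Z$, we get $N_u\indep v$, a contradiction.

(c) The pair $(v,Z)$ determines $u$, so $\gamma_{uv}=\Ent(u|Z)=\Ent(N_u)>0$.
\end{proof}

\section{Entropy Bounds}\label{sec:bounds}

We begin informally. Let $A$ be the ancestral set removed so far. The entropy of a group $X$ given $A$ is at least $h(X)$, and we think of the excess as a budget. Removing a node outside $X$ spends this budget, and no removal replenishes it. Adding a node to $X$ raises the budget by at most that node's own excess. So the entropy of a group of nodes with small excess can drop noticeably only a few times.

Formally, put $F(S)=\Ent(S)-h(S)$. This function is submodular because entropy is.

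\begin{theorem}[entropy bounds]\label{thm:bounds}
Let $A\subseteq A'$ be ancestral sets.
\begin{enumerate}[label={\thetheorem.\arabic*}]
\item $F\ge0$ everywhere and $F(A)=0$. Hence $F(A\cup X)=\Ent(X|A)-h(X)$ for $X\subseteq V\setminus A$.\label{bound:nonneg}
\item $F(A'\cup X)\le F(A\cup X)$ for every $X\subseteq V$.\label{bound:monotone}
\item If $v\in X\subseteq V\setminus A'$, then $0\le \Ent(v|A)-\Ent(v|A')\le\Ent(X|A)-\Ent(X|A')$.\label{bound:group}
\item Let $v\notin A$. If $v$ is a source after $A$, then $\Ent(v|A)=h_v$. Otherwise $v$ has an unmediated parent $u$ with $\Ent(v|A)\ge h_v+\gamma_{uv}$.\label{bound:separation}
\end{enumerate}
\end{theorem}
\begin{proof}
\begin{enumerate}
\item[1.1] Expand $\Ent(S)$ by the chain rule along a topological order of $G$. The term of $v$ is at least the entropy of $v$ given all its predecessors in $V$, which is $h_v$ by \eqref{eq:markov}. If $S$ is ancestral, the term equals $h_v$, again by \eqref{eq:markov}.

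\item[1.2] Submodularity gives $F(A'\cup X)\le F(A\cup X)+F(A')-F((A\cup X)\cap A')$. Now apply Theorem~\ref{bound:nonneg}.

\item[1.3] The two differences are $I(v;A'\setminus A\,|A)$ and $I(X;A'\setminus A\,|A)$.

\item[1.4] The first statement follows from \eqref{eq:markov}. For the second, let $u$ be the last node of $Par(v)\setminus A$ in a topological order. Every descendant of $u$ lies outside $A$ and comes after $u$, so $u$ is unmediated. Let $Z=Z_{uv}$. The set $A\cup Z$ is ancestral and contains neither $u$ nor $v$, so it is independent of $(N_u,N_v)$. Since $v$ is a function of $(Z,N_u,N_v)$,
\[
\Ent(v|A)\ \ge\ \Ent(v|A\cup Z)\ =\ \Ent(v|Z)\ =\ \Ent(v|Z\cup\{u\})+\gamma_{uv}\ =\ h_v+\gamma_{uv}.\qedhere
\]
\end{enumerate}
\end{proof}

For an ancestral set $A\ne V$ and a node $v\notin A$, define the \emph{key} $k_A(v)$ and the \emph{slack} $\sigma_A(v)$ by
\[
k_A(v)=\Ent(v|A)-c_v,\qquad \lambda_A=\min_{w\notin A}r_w,\qquad \sigma_A(v)=k_A(v)-\lambda_A .
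\]
A key costs one call. Slacks are used only in the analysis.

\begin{lemma}\label{lem:slack}
Let $A\neq V$ be ancestral and let $v\notin A$.
\begin{enumerate}[label=(\alph*)]
\item $\sigma_A(v)\ge\Ent(v|A)-h_v\ge0$. If $\sigma_A(v)<\gamma$, then $v$ is a source after $A$.
\item Some source after $A$ has slack $0$.
\item $\sigma_A(v)$ does not increase as $A$ grows, and $\sigma_A(v)\le W$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\sigma_A(v)=(\Ent(v|A)-h_v)+(r_v-\lambda_A)$, so (a) follows from Theorem~\ref{bound:separation}. For (b), start at a node attaining $\lambda_A$ and move to a parent outside $A$ for as long as possible. By Assumption~\ref{as:offsets} the source we reach also attains $\lambda_A$, and so it has slack $0$. For (c), keys do not increase and $\lambda_A$ does not decrease as $A$ grows. By (a) and (b), $\lambda_\emptyset=\min_vk_\emptyset(v)$, so $\max_v\sigma_\emptyset(v)=W$.
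\end{proof}

In particular, repeatedly removing a node of least key gives a topological order with $O(n^2)$ calls. We call this the \emph{plain rule}. It is SOUR with offsets. The next theorem is the source of the saving.

\begin{theorem}[entropy budget]\label{thm:budget}
Let $B\subseteq V$, let $s\ge0$, and let $A_0\subseteq A_1\subseteq\dots\subseteq A_m$ be ancestral sets. Let $X_t\subseteq B\setminus A_t$ satisfy $X_t\setminus A_{t+1}\subseteq X_{t+1}$, and suppose that $\sigma_{A_t}(v)\le s$ for all $v\in X_t$. Consider a family of intervals $[\tau,t]$, with integers $0\le\tau<t\le m$, whose interiors are disjoint.
\begin{enumerate}[label={\thetheorem.\arabic*}]
\item At most $2|B|$ of the intervals have $X_\tau\ne X_t$.\label{budget:changes}
\item For $\theta>0$, at most $s|B|/\theta$ of them have $X_\tau=X_t$ and $\Ent(X_t|A_\tau)-\Ent(X_t|A_t)>\theta$.
\end{enumerate}
\end{theorem}
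\begin{proof}
\begin{enumerate}
\item[2.1] A node leaves the sets $X_t$ only by joining the sets $A_t$, and then it cannot return. Each node of $B$ therefore enters at most once and leaves at most once.

\item[2.2] Let $\Phi_t=F(A_t\cup X_t)\ge0$. By subadditivity of entropy and Lemma~\ref{lem:slack}(a), $\Phi_0\le s|X_0|$. With $Y=X_{t+1}\setminus X_t$, the set $A_{t+1}\cup X_{t+1}$ is the disjoint union of $A_{t+1}\cup X_t$ and $Y$. Hence
\begin{align*}
\Phi_{t+1}&\le F(A_{t+1}\cup X_t)+\sum_{v\in Y}\bigl(\Ent(v|A_{t+1})-h_v\bigr) &&\text{subadditivity}\\
&\le\Phi_t+s|Y| &&\text{Theorem~\ref{bound:monotone} and Lemma~\ref{lem:slack}(a).}
\end{align*}
Each node enters at most once, so $\Phi_0$ and all one-step increases of $\Phi$ add up to at most $s|B|$. As $\Phi\ge0$, the one-step decreases also add up to at most $s|B|$. An interval of the stated kind has $\Phi_\tau-\Phi_t>\theta$ by Theorem~\ref{bound:nonneg}, and different intervals share no step.\qedhere
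\end{enumerate}
\end{proof}

\section{Causal Layering Algorithms}\label{sec:algorithms}

Our main algorithm, SIEVE, removes one node per round. The set removed before round $t$ is $A_t$, and we abbreviate $k_{A_t}$ and $\lambda_{A_t}$ to $k_t$ and $\lambda_t$. The algorithm has levels $j=0,\dots,J$, with scales and thresholds
\[
s_j=2^js_0,\qquad\theta_j=\frac{s_j}{16d}.
\]
Level $j$ holds a set $T_j$ of nodes of slack at most $s_j$, with estimates $e_j(v)$ of their keys. It passes the nodes whose estimates are nearly smallest to level $j-1$.

The estimates are maintained by REFRESH. We say that a block is \emph{tested} when line~2 of Algorithm~\ref{alg:refresh} is evaluated for it, and that it \emph{opens} if the condition holds. The stamp $\tau_j(B)$ is the last round in which $B$ opened at level $j$, or $0$ if it has not opened. The \emph{exact variant} of SIEVE uses the exact oracle and sets $\theta_0=0$. It is otherwise identical.

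\begin{algorithm}[ht]
\caption{SIEVE}\label{alg:sieve}
\begin{algorithmic}[1]
\REQUIRE Nodes $V$, offsets $c_v$, oracle $\Ora$, a number $s_0>0$ and an integer $J\ge1$ with $2^Js_0\ge W$
\ENSURE A topological order of $G$
\STATE $A_0\gets\emptyset$; \ $T_0,\dots,T_{J-1}\gets\emptyset$; \ $\tau_j(B)\gets0$ for all levels $j$ and blocks $B$
\STATE $T_J\gets V$; \ $e_J(v)\gets\Ora(v|\emptyset)-c_v$ for all $v\in V$
\FOR{$t=0,\dots,n-1$}
\FOR{$j=J,J-1,\dots,1$}
\STATE REFRESH$(j,V)$
\STATE $\mu\gets\min_{v\in T_j}e_j(v)$
\FORALL{$v\in T_j\setminus T_{j-1}$ with $e_j(v)\le\mu+s_j/4$}
\STATE add $v$ to $T_{j-1}$; \ $e_{j-1}(v)\gets\Ora(v|A_t)-c_v$
\ENDFOR
\ENDFOR
\STATE REFRESH$(0,V)$
\STATE $u_t\gets$ a node of $T_0$ with least $e_0$
\STATE $A_{t+1}\gets A_t\cup\{u_t\}$; \ delete $u_t$ from every $T_j$
\ENDFOR
\RETURN $(u_0,\dots,u_{n-1})$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
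\caption{REFRESH$(j,B)$, called in round $t$}\label{alg:refresh}
\begin{algorithmic}[1]
\STATE $X\gets T_j\cap B$
\IF{$X\ne\emptyset$ and $\Ora(X|A_{\tau_j(B)})-\Ora(X|A_t)>\theta_j$}
\STATE $\tau_j(B)\gets t$
\IF{$B$ is a singleton $\{v\}$}
\STATE $e_j(v)\gets\Ora(v|A_t)-c_v$
\ELSE
\STATE REFRESH$(j,B')$ for both child blocks $B'$ of $B$
\ENDIF
\ENDIF
\end{algorithmic}
\end{algorithm}

Within a round, all additions to $T_j$ are made before level $j$ is refreshed. We first show that stale estimates remain accurate.

\begin{lemma}\label{lem:accuracy}
Run either variant with an $\varepsilon$-oracle, and suppose that $A_0,\dots,A_t$ are ancestral. When REFRESH$(j,V)$ returns in round $t$, every $v\in T_j$ satisfies
\[
|e_j(v)-k_t(v)|\le d(\theta_j+2\varepsilon)+\varepsilon .
\]
\end{lemma}
\begin{proof}
Let $V=B_1\supset\dots\supset B_\ell=\{v\}$ be the blocks containing $v$, so $\ell\le d$. Let $t_i$ be the current stamp of $B_i$ at level $j$, and put $t_0=t$. A block other than $V$ can open only in a round in which its parent block opens. Thus $t_0\ge t_1\ge\dots\ge t_\ell$. Let $t^*$ be the round in which $e_j(v)$ was last assigned. Then $t^*\ge t_\ell$, and $v$ has been in $T_j$ ever since.

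Consider an index $i\ge1$ with $t_{i-1}>\max\{t_i,t^*\}$. The block $B_i$ was tested in round $t_{i-1}$, either because $i=1$ or because $B_{i-1}$ opened in that round. Its stamp was then $t_i$, it did not open, and the tested set $X$ contained $v$. By Theorem~\ref{bound:group},
\[
k_{t_i}(v)-k_{t_{i-1}}(v)\ \le\ \Ent(X|A_{t_i})-\Ent(X|A_{t_{i-1}})\ \le\ \theta_j+2\varepsilon .
\]
The intervals $(t_i,t_{i-1}]$ for these indices cover $(t^*,t]$, and keys never increase. Therefore $0\le k_{t^*}(v)-k_t(v)\le d(\theta_j+2\varepsilon)$. Finally, $|e_j(v)-k_{t^*}(v)|\le\varepsilon$.
\end{proof}

\begin{theorem}[correctness of SIEVE]\label{thm:correct}
Suppose that either
\begin{enumerate}[label=(\roman*)]
\item SIEVE is run with $s_0<\gamma$ and an $\varepsilon$-oracle with $\varepsilon\le s_0/(64d)$, or
\item the exact variant is run, with no upper bound on $s_0$.
\end{enumerate}
Then the output is a topological order of $G$. Moreover, every node of $T_j$ has slack at most $s_j$ at all times.
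\end{theorem}
\begin{proof}
We use induction on the round $t$, so $A_0,\dots,A_t$ are ancestral. In both cases the error in Lemma~\ref{lem:accuracy} is at most $s_j/16+3s_j/64<s_j/8$. We prove by downward induction on $j$ that, when level $j$ is refreshed in round $t$,
\begin{equation}\label{eq:invariant}
\{v\notin A_t:\sigma_{A_t}(v)=0\}\ \subseteq\ T_j\ \subseteq\ \{v\notin A_t:\sigma_{A_t}(v)\le s_j\}.
\end{equation}
For $j=J$ this holds by Lemma~\ref{lem:slack}(c), since $T_J=V\setminus A_t$ and $s_J\ge W$.

Suppose \eqref{eq:invariant} holds for some $j\ge1$. By Lemma~\ref{lem:slack}, $T_j$ is non-empty and its least key is $\lambda_t$. Hence $|\mu-\lambda_t|\le s_j/8$. A node of slack $0$ has
\[
e_j(v)\le\lambda_t+s_j/8\le\mu+s_j/4,
\]
so it is added to $T_{j-1}$ unless it is already there. Conversely, a node added in this round has
\[
k_t(v)\le\mu+s_j/4+s_j/8\le\lambda_t+s_j/2=\lambda_t+s_{j-1}.
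\]
Nodes added in earlier rounds still have slack at most $s_{j-1}$, by Lemma~\ref{lem:slack}(c). This proves \eqref{eq:invariant} for $j-1$.

In particular $T_0\ne\emptyset$. In case (i), $u_t$ has slack at most $s_0<\gamma$. In case (ii), Lemma~\ref{lem:accuracy} gives $e_0=k_t$ on $T_0$, so $u_t$ has slack $0$. In both cases $u_t$ is a source after $A_t$ by Lemma~\ref{lem:slack}(a), and $A_{t+1}$ is ancestral.
\end{proof}

\begin{theorem}[number of calls of SIEVE]\label{thm:calls}
In case (i), SIEVE makes at most $139\,nd^2(J+1)$ calls. In case (ii), it makes at most $150\,nd^2J+4nd\,b(\delta)$ calls for every $\delta>s_0$.
\end{theorem}
\begin{proof}
Fix a level $j$. Insertions into $T_j$ cost at most $n$ calls, and the tests of $V$ cost at most $2n$. Each opening causes two tests or one new estimate. So the level costs at most $3n$ calls plus four calls per opening.

Fix a block $B$, and let $X_t$ be the set $T_j\cap B$ when level $j$ is refreshed in round $t$. By Theorem~\ref{thm:correct}, these sets satisfy the hypotheses of Theorem~\ref{thm:budget} with $s=s_j$. If $B$ opens in round $t$ with previous stamp $\tau$, then
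\begin{equation}\label{eq:opening}
\Ent(X_t|A_\tau)-\Ent(X_t|A_t)>\theta_j-2\varepsilon\ge\theta_j/2 .
\end{equation}
In particular $\tau<t$. The intervals $[\tau,t]$ of different openings of $B$ have disjoint interiors.

If $\theta_j=s_j/(16d)$, Theorem~\ref{thm:budget} shows that $B$ opens at most $(2+32d)|B|\le34d|B|$ times. By \eqref{eq:blocks}, the level costs at most $3n+136nd^2\le139nd^2$ calls. This settles case (i), and levels $1,\dots,J$ in case (ii).

It remains to treat level $0$ in case (ii). By Theorem~\ref{budget:changes} and \eqref{eq:blocks}, at most $2nd$ openings in total have $X_\tau\ne X_t$. For any other opening, \eqref{eq:opening} and Theorem~\ref{bound:nonneg} give $F(A_\tau\cup X_\tau)>0$. So $A_\tau\cup X_\tau$ is not ancestral, and some $v\in X_\tau$ is not a source after $A_\tau$. Its slack is at most $s_0<\delta$. By Theorem~\ref{bound:separation} and Lemma~\ref{lem:slack}(a), $v$ is one of the nodes counted by $b(\delta)$. At most $d\,b(\delta)$ blocks contain such a node, and each opens at most $n$ times. Level $0$ therefore costs at most $3n+8nd+4nd\,b(\delta)\le 11nd^2+4nd\,b(\delta)$ calls.
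\end{proof}

A topological order is already a layering. The next lemma recovers the ties.

\begin{lemma}\label{lem:depth}
Given a topological order, the minimum-depth layering can be found with $O(n\log n)$ single-node calls to the exact oracle. The same holds for a $(\delta/8)$-oracle if a number $0<\delta\le\gamma$ is given.
\end{lemma}
\begin{proof}
Process the nodes in the given order. When $v$ is reached, let $U_i$ be the set of processed nodes of depth at most $i$, for $0\le i\le n$. Each $U_i$ is ancestral, and $Par(v)\subseteq U_n$. The depth of $v$ is one more than the least $i$ with $Par(v)\subseteq U_i$. By Theorem~\ref{bound:separation}, the difference $\Ent(v|U_i)-\Ent(v|U_n)$ is $0$ if $Par(v)\subseteq U_i$, and at least $\gamma$ otherwise. Two calls distinguish these cases; with a $(\delta/8)$-oracle, compare the measured difference with $\delta/2$. Binary search then finds the least $i$.
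\end{proof}

\begin{theorem}[main theorem]\label{thm:main}
Under Assumption Collection~\ref{as:all}, deterministic algorithms find the minimum-depth layering of $G$ within the following bounds.
\begin{enumerate}[label={\thetheorem.\arabic*}]
\item Given only $V$, the offsets and the exact oracle, the number of calls is
\[
O\Bigl(\min\Bigl\{n^2,\ \inf_{\delta>0}\bigl[\,n\log^2n\,\log(2+W/\delta)+b(\delta)\,n\log n\,\bigr]\Bigr\}\Bigr).
\]
In particular it is $O(\min\{n^2,\ n\log^2n\,\log(2+W/\gamma)\})$.\label{main:exact}
\item Given numbers $0<\delta\le\gamma$ and $\overline W\ge W$, it suffices to make $O(n\log^2n\,\log(2+\overline W/\delta))$ calls to an $\varepsilon$-oracle with $\varepsilon=\delta/(128d)$.
\item Given a number $0<\delta\le\gamma$, it suffices to make $O((1+W/\delta)\,n\log n)$ single-node calls to an $\varepsilon$-oracle with $\varepsilon=\delta/8$.\label{main:single}
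\end{enumerate}
All implied constants are absolute.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:depth} it is enough to find a topological order.
\begin{enumerate}
\item[5.1] Compute $W$ with $n$ calls. If $W=0$, then $G$ has no edges by Lemma~\ref{lem:slack}, and any order will do. Otherwise run the exact variant for $J=1,2,4,\dots$ with $s_0=2^{-J}W$. Abandon a run if it needs more than $154\,nd^2J$ calls, and return the output of the first run that finishes. That output is correct by Theorem~\ref{thm:correct}.

Fix $\delta>0$ and put $J^*=\max\{\log(2+W/\delta),\,b(\delta)/d\}\ge1$. If $J\ge J^*$, then $s_0<\delta$ and $4nd\,b(\delta)\le4nd^2J$, so the run finishes by Theorem~\ref{thm:calls}. The values of $J$ that are tried add up to less than $4J^*$, so the total is $O(nd^2J^*)$ calls. To obtain the bound $O(n^2)$ as well, switch to the plain rule once $n^2$ calls have been spent.

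\item[5.2] Run SIEVE with $s_0=\delta/2$ and $J=\lceil\log(2+2\overline W/\delta)\rceil$, and apply case (i) of Theorems~\ref{thm:correct} and~\ref{thm:calls}.

\item[5.3] We use a simpler algorithm with one estimate per node, initially $e(v)=\Ora(v|\emptyset)-c_v$. In round $t$, choose a remaining node $u_t$ of least estimate, put $A_{t+1}=A_t\cup\{u_t\}$, and test the block $V$. A tested block $B$ opens if $X=B\setminus A_{t+1}$ is non-empty and
\[
\Ora(u_t|A_t)-\Ora(u_t|A_t\cup X)>\delta/2 .
\]
When a singleton $\{v\}$ opens, set $e(v)=\Ora(v|A_{t+1})-c_v$. When a larger block opens, test both its child blocks. The left side of the test is within $\delta/4$ of
\[
I(u_t;X|A_t)=\Ent(X|A_t)-\Ent(X|A_{t+1}).
\]

For correctness, suppose that $A_0,\dots,A_t$ are ancestral, and let $v$ be a source after $A_t$. We claim that $|e(v)-r_v|\le\varepsilon$. This is clear if $v$ has no parents. Otherwise its last parent was removed in some round $\tau<t$. By Theorem~\ref{bound:separation}, $\Ent(v|A_\tau)-\Ent(v|A_{\tau+1})\ge\delta$. By Theorem~\ref{bound:group}, every block containing $v$ opened in round $\tau$. So $e(v)$ has been recomputed since the key of $v$ became $r_v$, which proves the claim.

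Thus a source of slack $0$ has estimate at most $\lambda_t+\varepsilon$. Keys never increase, so every non-source has estimate at least $\lambda_t+\delta-\varepsilon>\lambda_t+\varepsilon$. Hence $u_t$ is a source.

To count calls, apply Theorem~\ref{thm:budget} with $X_t=B\setminus A_t$, $s=W$, $\theta=\delta/4$ and the intervals $[t,t+1]$. The block $B$ opens at most $(2+4W/\delta)|B|$ times. By \eqref{eq:blocks}, there are at most $3n+4(2+4W/\delta)nd$ calls.\qedhere
\end{enumerate}
\end{proof}

\section{Lower Bounds}\label{sec:lower}

The models in this section have injective i.i.d.\ noise with a known distribution, so their noise entropies are both known and weakly increasing. We take $c_v=0$. The first bound shows that Theorem~\ref{main:single} is optimal for bounded $W/\delta$. The second shows that Theorem~\ref{main:exact} is optimal up to a factor $O(\log^3n)$ for polynomial $W/\gamma$.

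\begin{theorem}[lower bounds]\label{thm:lower}
Consider a possibly randomized algorithm with the exact oracle. Suppose that on every model of the class named below it makes at most $q$ calls and outputs a layering with probability greater than $1/2$.
\begin{enumerate}[label={\thetheorem.\arabic*}]
\item For models with $W=\gamma=1$ and at most four values per variable, if all calls are single-node, then $q\ge\log_3(n!/2)=\Omega(n\log n)$.
\item For faithful models with $n$ even and $W/\gamma\le3n$, and with arbitrary calls, $q\ge n/4$.
\end{enumerate}
\end{theorem}
\begin{proof}
In each part we draw the model at random. By averaging, we may then assume that the algorithm is deterministic.
\begin{enumerate}
\item[6.1] Arrange the nodes in a uniformly random path $v_1\to\dots\to v_n$. Let $N_1,\dots,N_n$ be independent fair bits, and put $v_1=(0,N_1)$ and $v_i=(N_{i-1},N_i)$, where $N_{i-1}$ is read from $v_{i-1}$. Then $W=\gamma=1$, and every single-node call returns $0$, $1$ or $2$. So the algorithm has at most $3^q$ possible outputs. A path has only one layering, and different paths have different ones. Hence $3^q>n!/2$.

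\item[6.2] Let $n=2m$, fix a prime $p>2^n$, and measure entropy in units of $\log p$. A \emph{component} assigns to each node a vector in $\mathbb F_p^k$, and gives the node the inner product of that vector with one common uniformly random vector. The entropy of a set of these values is the rank of the corresponding vectors. We use two kinds of component.

The component $U_k$ has rank function $\min\{|S|,k\}$ and is realized by Vandermonde vectors. For a set $C$ of size $k$, the component $M_C$ has rank function $\min\{|S|,k\}-\mathbf 1[S=C]$. To realize it, assign to $C$ the first $k-1$ unit vectors and their sum (the zero vector if $k=1$). Then give each other node in turn a vector outside every span of at most $k-1$ earlier vectors. This is possible because $2^np^{k-1}<p^k$. Every set of size at most $k$ other than $C$ is then independent, which gives the stated ranks.

Split $V$ into fixed pairs $P_1,\dots,P_m$, and choose $x_i\in P_i$ independently and uniformly. Let $G$ be the complete DAG for the order that lists $P_1,\dots,P_m$ with $x_i$ first in $P_i$. Put $C_i=P_1\cup\dots\cup P_{i-1}\cup\{x_i\}$. Each node is the tuple of its values in the independent components $U_1,\dots,U_n,M_{C_1},\dots,M_{C_m}$. With $w_k=2$ for odd $k$ and $w_k=1$ for even $k$, this gives
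\begin{equation}\label{eq:hard}
\Ent(S)=\sum_{k=1}^nw_k\min\{|S|,k\}-\sum_{i=1}^m\mathbf 1[S=C_i].
\end{equation}
Let $D_\ell=\sum_{k\ge\ell}w_k$, so that $D_1=3m$. Given their predecessors, the two nodes of $P_i$ have entropies $D_{2i-1}-1$ and $D_{2i}+1$, which are equal. Append $D_1-D_{2i-1}$ private uniform symbols to each of these two nodes. This adds to \eqref{eq:hard} a sum over the nodes of $S$ that does not depend on $x_1,\dots,x_m$. Every node now has entropy $3m-1$ given its predecessors.

The joint distribution is uniform on a linear space. So each node is a linear function of its predecessors plus an injective linear image of an independent uniform element of $\mathbb F_p^{3m-1}$. This is a model on $G$ with injective i.i.d.\ noise.

Let $u,v\notin S$ be distinct. At most one of $S\cup\{u\}$ and $S\cup\{v\}$ is among the sets $C_i$, and neither is if $|S|+1$ is even. Hence \eqref{eq:hard} gives
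\[
I(u;v|S)\ \ge\ w_{|S|+1}-\mathbf 1[\,|S|+1\text{ is odd}\,]\ =\ 1 .
\]
The model is therefore faithful and has $\gamma\ge1$. Also $W\le\max_v\Ent(v)\le2D_1=3n$.

The answer $\Ent(X\cup S)-\Ent(S)$ to a call depends only on those $x_i$ for which $2i-1\in\{|S|,|X\cup S|\}$. There are at most two of them, and we reveal them to the algorithm. If $q<n/4$, some $x_i$ is never revealed, and it is still uniform given everything the algorithm has seen. The only layering of $G$ determines $x_i$. So the algorithm succeeds with probability at most $1/2$.\qedhere
\end{enumerate}
\end{proof}

\section{Conclusion}\label{sec:conclusion}

When the noise entropies are known or weakly increasing, the minimum-depth layering of an arbitrary causal graph can be found with $O(n\log^2n\,\log(2+W/\gamma))$ conditional entropy calls, and never with more than $O(n^2)$. The only nondegeneracy required is that each node depends on each unmediated parent given its other ancestors. Two questions remain open. One is whether the dependence on $W/\gamma$ can be removed for an exact real-valued oracle. The other is the correct power of $\log n$ for polynomial $W/\gamma$, where our bounds are $\Omega(n)$ and $O(n\log^3n)$.

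\end{document}
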